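# When does the marginal likelihood predict the learning curve of SGD?

Claude

*Autonomous unpublished manuscript*

## Abstract

The marginal-likelihood PAC-Bayes bound of Valle-Pérez and Louis is a theorem about Bayesian neural networks, but it is used to predict the learning curves of networks trained by stochastic gradient descent (SGD). Here we determine when this is justified, for infinitely wide deep ReLU networks trained with the cross-entropy loss on noiseless data. Let the data have intrinsic dimension $d\ge3$ and a decision boundary of smoothness $\sigma>1$, and put $\alpha(\sigma)=\sigma/(\sigma+d-1)$. We prove that 1) the learning curve of SGD has exponent $\alpha(\min\{\sigma,d/2\})$, whatever the batch size and learning rate; 2) the bound has exponent $\alpha(\min\{\sigma,d/2+1\})$; and 3) the marginal likelihood of the neural tangent kernel has the same exponent as SGD. The upper estimates hold for every boundary. The matching lower estimates hold for every boundary above the saturation threshold, and for random boundaries below it. Thus on rough boundaries SGD attains the minimax exponent and the bound predicts it. On smooth boundaries the bound is false for SGD, by a power of the training set size $m$. For a hyperplane, the error of SGD is $m^{-d/(3d-2)+o(1)}$, which proves a scaling law predicted in statistical physics, while the bound is $m^{-(d+2)/(3d)+o(1)}$.

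## 1 Introduction

The test error of a neural network often falls as a power $m^{-\alpha}$ of the training set size. Valle-Pérez and Louis (2020) argued that a theory of generalization should predict this exponent, and proposed a bound that appears to do so. The bound is essentially $-\ln P(S)/m$, where $P(S)$ is the probability that an infinitely wide network with random weights labels the training set $S$ correctly. In their experiments it followed the learning curves of many architectures and datasets.

Their theorem concerns a network drawn from the Bayesian posterior, whereas their experiments concern networks trained with gradients. They conjectured that the bound applies to SGD as well, citing evidence that SGD approximately samples the posterior (Mingard et al., 2021), and left the explanation as an open problem. They also saw systematic differences between predicted and measured exponents, which they attributed to their numerical approximation of $P(S)$.

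In this paper we answer the question in the infinite-width limit, where the bound is evaluated, for the classical model of two classes separated by a boundary of given smoothness. We describe the setting in Section 2 and earlier work in Section 3. In Section 4 we state our main theorem, which gives the learning curve exponent of SGD. In Section 5 we compare it with the exponent of the exact marginal likelihood. Table 1 summarizes the outcome.

| Boundary smoothness | Error of SGD | Marginal-likelihood bound | Same expression with the tangent kernel |
|---|---|---|---|
| $1<\sigma\le d/2$ | $\frac{\sigma}{\sigma+d-1}$ | $\frac{\sigma}{\sigma+d-1}$ | $\frac{\sigma}{\sigma+d-1}$ |
| $d/2<\sigma<d/2+1$ | $\frac{d}{3d-2}$ | $\frac{\sigma}{\sigma+d-1}$ | $\frac{d}{3d-2}$ |
| $\sigma\ge d/2+1$ | $\frac{d}{3d-2}$ | $\frac{d+2}{3d}$ | $\frac{d}{3d-2}$ |

*Table 1: Learning curve exponents. In the last two rows the bound decays faster than the error it is meant to bound. Entries that depend on $\sigma$ are guaranteed for every boundary and exact for random boundaries. The other entries are exact for every boundary.*

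We return to the desiderata of Valle-Pérez and Louis in Section 6 and discuss limitations in Section 7. The proofs are in Appendix A.

## 2 Setting

### 2.1 Notation for the classification problem

Inputs lie in $X=[0,1]^d$, with $d\ge3$. They have a fixed density that is bounded above and below by positive constants. The label is $y=\operatorname{sign}g(x)$. We write $\mathcal D$ for the resulting distribution and $S=\{(x_i,y_i)\}_{i=1}^m\sim\mathcal D^m$ for the training set. The generalization error of a real-valued function $f$ is $\epsilon(f)=\mathcal D(yf(x)\le0)$.

**Definition 2.1.** The boundary has *smoothness* $\sigma>1$ if $g=\sum_{j\ge0}g_j$ for smooth functions satisfying
$$\sup_X|\partial^\nu g_j|\le C_\nu2^{j(|\nu|-\sigma)}\quad\text{for all multi-indices }\nu,$$
$g$ has a zero in the interior of $X$, and $\nabla g\ne0$ at every zero of $g$.

Every function in the Hölder class $C^\sigma$ has such a decomposition (Triebel, 1983). A hyperplane has every smoothness. Since smoothness $\sigma$ implies every smaller smoothness, lower estimates that depend on $\sigma$ require boundaries that really are that rough.

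**Definition 2.2.** Write $x=(z,x_d)$. A *random boundary* of smoothness $\sigma$ is given by $g(x)=x_d-b(z)$, where
$$b(z)=\frac12+\sum_{j\ge0}\ \sum_{k\in\{0,\dots,2^j-1\}^{d-1}}\varepsilon_{jk}\,2^{-j\sigma}\psi(2^jz-k).$$
The $\varepsilon_{jk}$ are independent fair signs, and $\psi\not\equiv0$ is a smooth function with values in $[0,1/8]$ and support in $(0,1)^{d-1}$.

We write "w.h.p." for "with probability tending to one as $m\to\infty$". The probability covers the sample, the algorithm and, if it is random, the boundary. We write $Y\le m^{a+o(1)}$ if $Y\le m^{a+\eta}$ w.h.p. for every $\eta>0$, and define lower estimates and equalities in the same way.

### 2.2 Wide networks and their two kernels

The network receives $\iota(x)\in\mathbb R^D\setminus\{0\}$. We assume that $\iota$ is smooth on a neighbourhood of $X$, and that $\iota/|\iota|$ embeds this neighbourhood in the sphere with no antipodal pairs. The choice $\iota(x)=(x,1)$ gives a first-layer bias. Other choices describe data on a $d$-dimensional manifold in a larger space.

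We consider a fully connected ReLU network with $H\ge2$ hidden layers, Gaussian initialization and no further biases. Let $\theta_0$ be the angle between $\iota(x)$ and $\iota(x')$. Set $T_0=\cos\theta_0$ and
$$\cos\theta_l=\frac{\sin\theta_{l-1}+(\pi-\theta_{l-1})\cos\theta_{l-1}}{\pi},\qquad T_l=\cos\theta_l+\Big(1-\frac{\theta_{l-1}}\pi\Big)T_{l-1}.$$
The neural network Gaussian process (NNGP) kernel and the neural tangent kernel (NTK) are
$$K(x,x')=|\iota(x)||\iota(x')|\cos\theta_H,\qquad \Theta(x,x')=|\iota(x)||\iota(x')|\,T_H .$$
We give $\Theta$ the index $\xi=1$ and $K$ the index $\xi=3$. For either kernel $\kappa$, the *saturation threshold* is $\sigma_\kappa=(d-1+\xi)/2$. Thus $\sigma_\Theta=d/2$ and $\sigma_K=d/2+1$.

Our proofs use only the following properties of the architecture.

**Lemma 2.3.** *(a) The reproducing kernel Hilbert space (RKHS) of $\kappa$ on $X$ is the Sobolev space $H^{(d+\xi)/2}(X)$, with an equivalent norm. (b) For $|\nu|\ge1$ and $x\ne x'$, we have $|\partial_x^\nu\Theta(x,x')|\le C_\nu|x-x'|^{1-|\nu|}$.*

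### 2.3 The marginal-likelihood bound

For a centred Gaussian process $f$ with covariance $\kappa$, define
$$P_\kappa(S)=\mathbf P\big[y_if(x_i)>0\text{ for all }i\big],\qquad \mathrm{PB}_\kappa(S)=\frac{-\ln P_\kappa(S)+3\ln m}{m-1}.$$
Theorem 5.1 of Valle-Pérez and Louis (2020), with both confidence parameters set to $1/m$, shows that a draw from the posterior has error at most $\mathrm{PB}_\kappa(S)$ with probability at least $1-2/m$. The bound they propose for SGD is $\mathrm{PB}_K$.

### 2.4 Training with SGD

The training loss is $\hat L(f)=\frac1m\sum_i\ln(1+e^{-y_if(x_i)})$. In the NTK limit (Jacot et al., 2018; Lee et al., 2019), the initial function $f_0$ is a Gaussian process with covariance $K$, independent of $S$. Training all layers gives
$$f_{k+1}=f_k+\frac{\lambda_k}{|I_k|}\sum_{i\in I_k}\frac{y_i\,\Theta(\cdot,x_i)}{1+e^{y_if_k(x_i)}}.\tag{1}$$
We take (1) as our model of training. The learning rates $\lambda_k$ lie in $[0,\bar\lambda]$ for an arbitrary constant $\bar\lambda$. The learning rates, the batches $I_k$ and the stopping step may depend on $S$, on $f_0$ and on independent randomness.

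We call the output $f_k$ *trained* if $\ln(1+k)\le m^{o(1)}$ and w.h.p. $\hat L(f_k)\le m^{-1/2}$. With a constant positive learning rate and uniformly random batches of any size, SGD reaches this loss, together with zero training error, within $m^3$ steps w.h.p. (Appendix A.4).

## 3 Comparing with existing results

### 3.1 SGD and Bayesian sampling

The evidence of Mingard et al. (2021) is empirical. Buzaglo et al. (2024) prove that posterior samples generalize when the teacher is a narrow network, but do not treat SGD. Bernstein et al. (2021) transfer the marginal-likelihood bound to the posterior mean, and related bounds to kernel interpolation, neither of which is the output of (1). Alexander et al. (2025) show that posterior sampling is worse than gradient descent in wide matrix factorization; see also Pakman et al. (2026). The separation we find goes in the opposite direction, which is the direction that invalidates the bound.

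### 3.2 Learning curves for kernels

For regression, exponents can be derived from the spectrum of the kernel, both for the error and for the marginal likelihood (Bordelon et al., 2020; Jin et al., 2022). These analyses rely on the predictor being linear in the labels.

For classification, the closest work is that of Paccolat, Spigler and Wyart (2021). By a heuristic scaling argument, they predicted the exponent $d/(3d-2)$ for the hard-margin classifier with a Laplace kernel and a flat boundary. Paccolat et al. (2021) applied this prediction to networks in the NTK regime. We are not aware of an earlier proof.

Rigorous margin bounds (Ji and Telgarsky, 2020; Larsen and Schalburg, 2025) scale at best as the squared RKHS norm divided by $m$. Combined with our norm estimate, they would give only the exponent $(d-2)/(3d-2)$. They also give no lower estimate on a fixed distribution.

### 3.3 Estimating smooth boundaries

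The exponent $\alpha(\sigma)=\sigma/(\sigma+d-1)$ is the classical minimax exponent for recovering a set with a smooth boundary (Korostelev and Tsybakov, 1993; Mammen and Tsybakov, 1995). Fast rates are known for empirical risk minimization over networks whose size is tuned to $\sigma$ (Kim et al., 2021). Here we study gradient training without tuning or explicit regularization.

## 4 The learning curve of SGD

**Theorem 4.1 (learning curve of SGD).** *Let the boundary have smoothness $\sigma>1$, and let $f_k$ be trained. Then*
$$\epsilon(f_k)\le m^{-\alpha(\min\{\sigma,\,d/2\})+o(1)}.$$
*Equality holds for every boundary if $\sigma\ge d/2$, and for a random boundary at every $\sigma$. The same statements hold for the hard-margin classifier of $\Theta$.*

The proof is in Appendices A.3–A.8. The following heuristic, which extends that of Paccolat, Spigler and Wyart, explains the threshold.

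Suppose the network has small margins only in a layer of thickness $w$ around the boundary. The layer holds $N\approx mw$ training points, spaced $\rho\approx N^{-1/(d-1)}$ apart. A ramp of slope $1/w$ across the boundary has squared norm at least of order $w^{-2}$. Each point in the layer needs a bump to give it a margin, and these bumps cost $N\rho^{-\xi}$ in total. The two costs balance at $w=\rho^{\sigma_\kappa}$.

A function that resolves the scale $\rho$ can also follow the boundary only to within $\rho^\sigma$. The larger of the two thicknesses sets the error, and solving $mw=\rho^{1-d}$ gives the exponent.

The main step of the proof is to show that the bumps cannot be made harmless. Every function of nearly minimal norm with a margin on most training points carries its bumps across the boundary (Proposition A.6). This adapts an idea from lower bounds for interpolating noisy data (Rakhlin and Zhai, 2019; Buchholz, 2022). Our labels have no noise, and the margin demanded by the loss takes its place.

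## 5 When the marginal-likelihood bound applies to SGD

### 5.1 The exponent of the bound

**Theorem 5.1 (learning curve of the bound).** *Let the boundary have smoothness $\sigma>1$, and let $\kappa\in\{K,\Theta\}$. Then*
$$\mathrm{PB}_\kappa(S)\le m^{-\alpha(\min\{\sigma,\,\sigma_\kappa\})+o(1)}.$$
*Equality holds for every boundary if $\sigma\ge\sigma_\kappa$, and for a random boundary at every $\sigma$.*

The proof is in Appendix A.9. Its upper estimate follows the usual method for Gaussian priors, which combines a shift with a small-ball estimate (van der Vaart and van Zanten, 2008).

**Corollary 5.2 (validity of the bound for SGD).** *Let $f_k$ be trained.*

1. *For a random boundary with $\sigma\le d/2$, we have $\epsilon(f_k)=\mathrm{PB}_K(S)\,m^{o(1)}$.*
2. *For every boundary with $\sigma>d/2$, there is $c>0$ such that $\epsilon(f_k)\ge m^c\,\mathrm{PB}_K(S)$ w.h.p. Moreover, the NNGP posterior gives probability at most $\exp(-m^{1-\alpha(d/2)-o(1)})$ to the set of all functions whose error is as large as that of $f_k$.*
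3. *In both cases, $\epsilon(f_k)=\mathrm{PB}_\Theta(S)\,m^{o(1)}$.*

*Proof.* Apart from the statement about the posterior, this follows from the two theorems and the strict monotonicity of $\alpha$. For that statement, put $t=m^{-\alpha(d/2)-\eta}$ with $\eta$ small. The prior mass of functions that fit $S$ and have error at least $t$ has expectation at most $e^{-mt}$. It is therefore at most $e^{-mt/2}$ w.h.p. By Theorem 5.1, $P_K(S)\ge e^{-mt/4}$ w.h.p. Dividing gives a posterior mass of at most $e^{-mt/4}$, and $\epsilon(f_k)\ge t$ w.h.p. by Theorem 4.1. ∎

For a hyperplane in three dimensions, SGD has exponent $3/7$ and the bound has exponent $5/9$. No constant or logarithmic factor can repair the bound.

### 5.2 Stopping at zero training error

Valle-Pérez and Louis stop training as soon as the training error is zero. The bound also fails under this rule.

**Theorem 5.3 (failure at the first step with zero training error).** *Let $d\ge3$, $\iota(x)=(x,1)$ and $\eta'>0$. There is a fixed, compactly supported distribution on $\mathbb R^d$, labelled by a halfspace, with the following property. Run (1) with full batches and a sufficiently small constant learning rate, and let $k_*$ be the first step with zero training error. Then $\mathrm{PB}_K(S)\le m^{-(d+2)/(3d)+o(1)}$, while*
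$$\epsilon(f_{k_*})\ge m^{-d/(3d-2)-\eta'}$$
*with probability at least $1/2-o(1)$.*

The proof is in Appendix A.10.

## 6 Evaluating the bound against the desiderata

Our results bear on five of the seven desiderata of Valle-Pérez and Louis. We assess $\mathrm{PB}_K$ as a predictor of the exponent of SGD in our setting, marking success by ✓, failure by ✗ and partial success by ●.

- **D.1, data complexity** ● The bound captures the dependence on dimension and smoothness up to $\sigma=d/2$. Beyond this it predicts gains that SGD does not achieve.
- **D.2, training set size** ● For random boundaries, its exponent is correct if and only if $\sigma\le d/2$.
- **D.3, architectures** ✓ It correctly predicts that the exponent is independent of depth.
- **D.4, optimization algorithms** ● Batch size and learning rate leave the exponent unchanged, so the bound loses nothing by ignoring them. Replacing posterior sampling by SGD can change the exponent, and $\mathrm{PB}_\Theta$ captures this change.
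- **D.7, rigour** ✗ The bound cannot be extended to SGD as a distribution-free theorem.

## 7 Discussion

### 7.1 Why the bound can work so well

The success of the bound has been taken as evidence that SGD samples the posterior. Our results give another explanation. On a sufficiently rough boundary, both learners attain the best exponent available to any algorithm, so their exponents must agree. This also explains why the exponent depends on the data and not on the depth or on which of the two kernels is used.

The learners separate on easier problems, where the kernel limits the rate. The separation occurs for the exact marginal likelihood, so a mismatch between exponents need not be a numerical artefact. It can be hard to see in experiments, since the largest gap between the exponents is $4(d-1)/(3d(3d-2))$. Within our family of random boundaries, there is no gap whenever the exponent of SGD is at most $1/3$.

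### 7.2 Future work

We determine exponents, and not constants or logarithmic factors. We show that $\mathrm{PB}_\Theta$ has the right exponent on the distributions studied here, but we do not claim that it is a distribution-free bound for SGD.

The distribution in Theorem 5.3 has atoms that delay the first step with zero training error. We have not proved that they can be removed. Dimensions $d\le2$, the Adam optimizer and finite-width networks that learn features also remain open. Paccolat et al. (2021) predict that feature learning improves the exponent.

## Appendix A Proofs

### A.1 Proof of Lemma 2.3

For $H\ge2$, the RKHSs of the two kernels on $\mathbb S^{D-1}$ are the spaces $H^{(D-1+\xi)/2}(\mathbb S^{D-1})$, with equivalent norms (Bietti and Bach, 2021; Chen and Xu, 2021; Haas et al., 2023). Restricting a kernel restricts its RKHS. By the trace and extension theorems, restriction to an embedded $d$-dimensional cube lowers the Sobolev order by $(D-1-d)/2$. Multiplication by the smooth positive function $|\iota|$ preserves the resulting space. This proves (a).

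For (b), the recursion gives $1-\cos\theta_l=\theta_{l-1}^2a(\theta_{l-1})$, where $a$ is smooth and positive on $[0,\pi]$ and $a(0)=1/2$. Hence $\theta_l=2\arcsin\big(\theta_{l-1}\sqrt{a(\theta_{l-1})/2}\big)\le\pi/2$ is smooth in $\theta_{l-1}$. It follows that $T_H$ is a smooth function of $\theta_0$.

Since there are no antipodal pairs, $\theta_0^2$ is smooth in $(x,x')$. It is comparable to $|x-x'|^2$ and has gradient $O(|x-x'|)$. The chain rule gives $|\partial_x^\nu\theta_0|\le C_\nu|x-x'|^{1-|\nu|}$, and (b) follows. ∎

### A.2 Scales and standard tools

Constants $c,C>0$ do not depend on $m$ and may change between lines. We write $\asymp$ for equality up to such constants.

Fix $\kappa$, put $s=(d+\xi)/2$, and write $\|\cdot\|$ for its RKHS norm. **Replace $\sigma$ by $\min\{\sigma,\sigma_\kappa\}$.** Choose $\rho=2^{-J}$ with $\rho^{\sigma+d-1}\asymp1/m$, and set
$$w=\rho^\sigma\asymp m^{-\alpha(\sigma)},\qquad N=\rho^{1-d}\asymp mw,\qquad B^2=N\rho^{-\xi}.$$
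We always have $w\le\rho$. If $\sigma=\sigma_\kappa$, then $B=1/w$. If $\kappa=\Theta$, then $B^2\le Cm$ and $N\ge cm^{4/7}$.

We use the following facts.

**(T1) Geometry.** For $r\le1$, the set $\{|g|\le t\}$ has volume at most $Ctr^{d-1}$ in any ball of radius $r$. It meets at most $C(t+\ell)\ell^{-d}$ dyadic cubes of side $\ell$. To prove the first claim, cover $X$ by finitely many cubes on each of which either $|g|$ or one $|\partial_kg|$ is bounded below, and apply Fubini's theorem. The second follows because $g$ is Lipschitz.

**(T2) Bumps.** If $r\le1$ and $\|\partial^\nu u\|_{L^2}\le Ar^{-|\nu|}$ for all $|\nu|\le\lceil s\rceil$, then interpolation gives $\|u\|\le CAr^{-s}$. Fix a smooth $\phi:\mathbb R^d\to[0,1]$, supported in the open unit ball, with $\phi(0)=1$. For disjoint balls of radius $r$ with centres $p_j$, we obtain
$$\Big\|\sum_jc_j\phi\big((\cdot-p_j)/r\big)\Big\|^2\le Cr^{-\xi}\sum_jc_j^2 .$$

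**(T3) Local polynomials.** For disjoint cubes $Q\subset X$ of side $\ell$, there are polynomials $P_Q$ of degree at most $s$ with
$$\sum_Q\sup_Q|v-P_Q|^2\le C\ell^\xi\|v\|^2 .$$
This follows from the Bramble–Hilbert lemma, including its fractional form (Dupont and Scott, 1980), Sobolev embedding, and superadditivity of the squared seminorm.

**(T4) Occupancy.** Take $n\to\infty$ disjoint sets, each of probability $\asymp1/m$. Then w.h.p. at least $cn$ contain a training input and at least $cn$ contain none. This follows from Chebyshev's inequality, since the indicators of emptiness are negatively correlated.

**(T5) Relative deviations.** For a fixed class of finite VC dimension, w.h.p. every member $A$ satisfies $\mathcal D(A)\le(2|S\cap A|+C\ln m)/m$ (Boucheron et al., 2005).

**(T6) Gaussian measures.** For a symmetric measurable set $A$ and an RKHS function $\mu$, we have $\mathbf P[f-\mu\in A]\ge e^{-\|\mu\|^2/2}\,\mathbf P[f\in A]$, by the Cameron–Martin formula. For centred jointly Gaussian variables, $\mathbf P[|Y_j|\le t_j\ \forall j]\ge\prod_j\mathbf P[|Y_j|\le t_j]$ (Šidák, 1967).

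We also need to control how quickly a function can cross the boundary.

**Lemma A.1.** *Suppose $p_j,p_j'\in X$ share their first $d-1$ coordinates $z_j$, and $|p_j-p_j'|\le t\le1$. Suppose the $z_j$ are at mutual distance at least $h$. Then*
$$\sum_j|v(p_j)-v(p_j')|^2\le C\|v\|^2\big(h^{1-d}t^2+t^{\min\{\xi,2\}}\big).$$

*Proof.* Let $u$ have Fourier support in the ball of radius $2\omega$. Then $u=u*\varphi_\omega$, where $\varphi_\omega=\omega^d\varphi(\omega\,\cdot)$ for a fixed Schwartz function $\varphi$. By Cauchy–Schwarz, $|u|^2\le C|u|^2*|\varphi_\omega|$. For any points $q_j$ with first coordinates $z_j$,
$$\sum_j|u(q_j)|^2\le C\|u\|_{L^2}^2\,\omega^d\sup_z\sum_j(1+\omega|z-z_j|)^{-d}\le C\omega^d\big(1+(\omega h)^{1-d}\big)\|u\|_{L^2}^2 .$$

Extend $v$ to $H^s(\mathbb R^d)$ and write it as a sum of Littlewood–Paley pieces $v_\omega$, for $\omega=1,2,4,\dots$. They satisfy $\|v_\omega\|_{L^2}\le C\omega^{-s}\|v\|$. Apply the last display to $v_\omega$ and, using the mean value theorem, to $\partial_dv_\omega$. The increments of $v_\omega$ then have Euclidean norm at most
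$$C\|v\|\min\{1,\omega t\}\,\omega^{-\xi/2}\big(1+(\omega h)^{(1-d)/2}\big).$$
Sum over $\omega$. The first term contributes $C\|v\|t^{\min\{\xi,2\}/2}$. The second contributes $C\|v\|th^{(1-d)/2}$, because $d+\xi>3$. ∎

### A.3 Fitting the training set with a small norm

**Lemma A.2.** *For either kernel, there is a function $\hat g$, depending on $S$, such that $y_i\hat g(x_i)\ge|g(x_i)|/2$ for all $i$ and $\mathbf E\|\hat g\|\le CwB\ln m$.*

*Proof.* Let $E_j$ be the set of training inputs with $|g(x_i)|\le C_02^{-j\sigma}$. Take a smooth nonnegative partition of unity on the grid of spacing $2^{-j}$, obtained by rescaling a fixed one. Let $\chi_j$ be the sum of those members that do not vanish identically on $E_j$, and let $n_j$ be their number. Put
$$\hat g=\sum_jg_j\chi_j .$$
The sum is almost surely finite.

Since $\chi_j=1$ on $E_j$, only indices with $2^{-j\sigma}<|g(x_i)|/C_0$ contribute to $g(x_i)-\hat g(x_i)$. For large enough $C_0$, their total is at most $|g(x_i)|/2$ in absolute value.

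By (T2), $\|g_j\chi_j\|\le C2^{j(\xi/2-\sigma)}n_j^{1/2}$. By (T1), $n_j\le C2^{j(d-1)}$ and $\mathbf En_j\le Cm2^{-j\sigma}$. Therefore
$$\mathbf E\|\hat g\|\le C\sum_{j\le J}2^{j(\sigma_\kappa-\sigma)}+C\sqrt m\sum_{j>J}2^{-j(3\sigma-\xi)/2}\le C(J+1)wB .$$
The last step uses $\sigma\le\sigma_\kappa$ and $3\sigma>\xi$. ∎

**Lemma A.3.** *For $\kappa=\Theta$, w.h.p. there is $u$ with $\|u\|\le B\ln^2m$ and*
$$y_iu(x_i)\ge\max\{1,\ |g(x_i)|/(2w)\}\quad\text{for all }i.$$

*Proof.* Let $I=\{i:|g(x_i)|\le2w\}$. For $i\in I$, let $r_i$ be the largest power of two that is at most $\rho$ and at most half the distance from $x_i$ to every other input indexed by $I$. The open balls with these centres and radii are disjoint. Put
$$u=\frac{2\hat g}{w}+\sum_{i\in I}y_i\,\phi\big((\cdot-x_i)/r_i\big).$$
For $i\in I$ we have $y_iu(x_i)\ge|g(x_i)|/w+1$. For $i\notin I$ we have $y_iu(x_i)\ge|g(x_i)|/w-1$. Both imply the required margin.

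By (T1), $\mathbf E|I|\le CN$. If $r_i=r<\rho$, then another input indexed by $I$ lies within $4r$ of $x_i$. The expected number of such $i$ is at most $C(mw)^2r^{d-1}\le CN(r/\rho)^{d-1}$.

By (T2), the sum of the bumps of radius $r$ therefore has expected norm at most $CB(r/\rho)^{(d-2)/2}$. These bounds sum to $CB$, since $d\ge3$. Lemma A.2 and Markov's inequality finish the proof. ∎

### A.4 The iterates of SGD

Put $F=\sup|f_0|$ and $R^2=\sup_x\Theta(x,x)$. The process $f_0$ has continuous paths, so $F$ is finite, and its law does not depend on $m$. The next lemma is a perceptron-type potential argument, in the spirit of Ji and Telgarsky (2020) and Wu et al. (2024).

**Lemma A.4.** *The function $v_k=f_k-f_0$ has the form $\sum_ia_iy_i\Theta(\cdot,x_i)$ with $a_i\ge0$. Suppose $y_iu(x_i)\ge1$ for all $i$, and let $M=F+\ln(1+\bar\lambda k)+(\bar\lambda R^2+1)/2$. Then*
$$\|v_k-Mu\|^2+\sum_ia_i\le M^2\|u\|^2+2 .$$

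*Proof.* The form of $v_k$ follows from (1). At a step $j<k$, put $t_i=y_if_j(x_i)$ and $s_i=1/(1+e^{t_i})$. Let $G_j\le1$ be the mean of $s_i$ over the batch. The squared norm of the update is at most $\lambda_j\bar\lambda R^2G_j$. With $T=\ln(1+\bar\lambda k)$,
$$\langle y_i\Theta(\cdot,x_i),\,v_j-Mu\rangle\le t_i-T-(\bar\lambda R^2+1)/2 .$$
Also $s_i(t_i-T)\le e^{-T}$. Expanding the square gives
$$\|v_{j+1}-Mu\|^2\le\|v_j-Mu\|^2+2\lambda_je^{-T}-\lambda_jG_j .$$
Sum over $j$, using $\sum_j\lambda_jG_j=\sum_ia_i$. ∎

This also proves the claim in Section 2.4. Take $k=m^3$, a constant learning rate and uniformly random batches. Given the past, $G_j$ has expectation $\bar G_j$, the mean of $s_i$ over all of $S$. If $\|u\|^2\le m^{1+o(1)}$, the lemma and Markov's inequality give $\sum_{j<k}\bar G_j\le m^{1+o(1)}$. Hence w.h.p. some step has $\bar G_j<1/(2m)$. At that step every $s_i<1/2$, so the training error is zero and $\hat L\le2\bar G_j<1/m$.

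### A.5 An upper estimate for the error

In this subsection and the next, $\kappa=\Theta$. We fix $\eta\in(0,1/50)$ and put $\Lambda=m^\eta$. Constants may depend on $\eta$. We call $v$ a *near-optimal fit* if $\|v\|\le\Lambda B$ and $y_iv(x_i)\ge1$ for all but at most $N/\Lambda^3$ indices.

**Proposition A.5.** *W.h.p., every near-optimal fit of the form $v=\sum_ia_iy_i\Theta(\cdot,x_i)$ with $a_i\ge0$ satisfies*
$$\mathcal D\big(yv(x)\le1/4\big)\le\Lambda^{d+3}w .$$

*Proof.* Take the inner product of $v$ with the function $u$ of Lemma A.3. This gives
$$\sum_ia_i\le\Lambda^2B^2\le C\Lambda^2m,\qquad\sum_ia_i|g(x_i)|\le2w\Lambda^2B^2\le2\Lambda^2N.\tag{2}$$

We use an adaptive partition in the manner of Birman and Solomjak (1967). Fix an integer $p>\max\{s,\,2+2/\eta\}$. Call a dyadic cube *bad* if no polynomial of degree at most $p$ approximates $v$ on it to within $1/4$. We count the bad cubes of side $\ell$ in three groups.

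*Small cubes.* If $\ell\le\rho$, then (T3) allows at most $C\ell\Lambda^2B^2$ bad cubes. The total over these scales is at most $C\Lambda^2N$.

*Large cubes near the boundary.* Let $\ell>\rho$, and suppose some point within distance $\Lambda\ell$ of the cube has $|g|\le\ell$. Then the cube meets $\{|g|\le C\Lambda\ell\}$. By (T1), there are at most $C\Lambda\ell^{1-d}$ such cubes. Their total is at most $C\Lambda N$.

*Other large cubes.* Split $v$ according to whether $x_i$ is within distance $\Lambda\ell$ of the cube. By Lemma 2.3(b), Taylor's theorem and (2), the distant terms can be approximated by a polynomial of degree $p$ with error at most
$$C\ell^{p+1}(\Lambda\ell)^{-p}\sum_ia_i\le C\Lambda^{2-p}m\le1/8 .$$
The kernel is Lipschitz, and the nearby inputs have $|g(x_i)|>\ell$. Their terms can therefore be approximated by a constant with error at most $C\sum_{\text{nearby}}a_i|g(x_i)|$. For a bad cube, this sum must be at least $c$. Each input is near at most $C\Lambda^d$ cubes of side $\ell$. By (2), this group contains at most $C\Lambda^{d+2}N$ bad cubes at each of $J\le C\ln m$ scales.

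Start from $X$ and subdivide every bad cube. This ends in a partition into at most $C\Lambda^{d+2}N\ln m$ cubes $Q$, each with a polynomial $P_Q$ within $1/4$ of $v$. Define
$$A_Q=\{(x,y):x\in Q,\ yP_Q(x)\le1/2\}.$$
These sets cover $\{yv\le1/4\}$ and lie in $\{yv\le3/4\}$. Together they therefore contain at most $N/\Lambda^3$ training points. They belong to a fixed class of finite VC dimension. Summing (T5) over the partition gives
$$\mathcal D(yv\le1/4)\le C\Lambda^{d+2}N\ln^2m/m\le\Lambda^{d+3}w$$
for large $m$. ∎

### A.6 A lower estimate for the error

We first choose coordinates near an interior zero of $g$. After permuting the axes, the boundary there is a graph $x_d=b(z)$ over a small dyadic cube $Z$. By the implicit function theorem, $b\in C^{\sigma'}$ for every noninteger $\sigma'\in(1,\sigma)$.

Write $[z,t]=(z,b(z)+t)$. For $z\in Z$ and $|t|$ below a fixed constant, these points lie in a compact subset of the interior of $X$. Their label changes exactly at $t=0$. For small dyadic $h$, choose $n\asymp h^{1-d}$ subcubes $Z_1,\dots,Z_n$ of $Z$, each of side $h$, at mutual distance at least $h$.

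**Proposition A.6.** *Let $\sigma=d/2$. W.h.p., every near-optimal fit $v$ satisfies*
$$\mathcal D\big(yv(x)<-1/4\big)\ge\Lambda^{-5d}w .$$

*Proof.* Here $B=1/w$. Put $w'=w/\Lambda^2$ and $r=\rho/\Lambda^5$. Choose $h$ with $h^{d-1}\asymp1/(mw')$. Then $n\asymp N/\Lambda^2$ and $r=o(h)$.

By (T4), w.h.p. at least $cn$ of the boxes $\{[z,t]:z\in Z_j,\ |t|\le w'\}$ contain a training input. Choose one input $p_j=[z_j,t_j]$ from each. The rest of the argument is deterministic. We discard three groups of boxes, each of size $o(n)$.

First, discard those with $|v(p_j)|<1$. There are at most $N/\Lambda^3=o(n)$ of them.

Second, let $O_j$ be the maximum of $|v([z,t])-v([z,t'])|$ over $z\in Z_j$ and $|t|,|t'|\le2w'$. Applying Lemma A.1 at the maximizing points gives
$$\sum_jO_j^2\le C\Lambda^2B^2(nw'^2+w')=C(n/\Lambda^2+B)=o(n).$$
The last step uses $B/N=\rho^{(d-2)/2}\le Cm^{-1/7}$. Discard the boxes with $O_j>1/8$.

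Third, let $Q_j$ be the cube of side $r$ centred at $p_j$. These cubes are disjoint. By (T3), there are polynomials $P_j$ with
$$\sum_j\sup_{Q_j}|v-P_j|^2\le Cr\Lambda^2B^2=CN/\Lambda^3=o(n).$$
Discard the boxes on which $\sup_{Q_j}|v-P_j|>1/16$.

Consider a remaining box. Fix a noninteger $\sigma'\in(d/2-\eta,d/2)$. Let $\bar b$ be the Taylor polynomial of $b$ at $z_j$ of degree $\lfloor\sigma'\rfloor$. Choose a cube $Z'$ of side $cr$ with $z_j\in Z'\subset Z_j$. On it,
$$|b-\bar b|\le Cr^{\sigma'}\le Cw\Lambda^{-4}\le w' .$$
For small enough $c$, the points $q(z)=(z,\bar b(z)+t_j)$ with $z\in Z'$ lie in $Q_j$. Each has the form $[z,t]$ with $|t|\le2w'$.

The function $P_j(q(z))$ is a polynomial of bounded degree, with absolute value at least $15/16$ at $z_j$. By equivalence of norms, its gradient on $Z'$ is at most $C/r$ times its maximum absolute value. Its absolute value is therefore at least half this maximum on a set $A_j\subset Z'$ of measure at least $cr^{d-1}$.

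For $z\in A_j$, we obtain $|v(q(z))|\ge15/32-1/16=13/32$. Since $O_j\le1/8$, the function $v$ has constant sign and absolute value at least $9/32$ on the segment $\{[z,t]:|t|\le w'\}$. The label changes at the middle of this segment, so $yv<-1/4$ on one half of it.

Summing over the remaining boxes gives
$$\mathcal D(yv<-1/4)\ge cn\,r^{d-1}w'\ge c\Lambda^{1-5d}w,$$
which exceeds $\Lambda^{-5d}w$ for large $m$. ∎

### A.7 Random boundaries

The next lemma is the standard hypercube argument for minimax lower bounds.

**Lemma A.7.** *For a random boundary of smoothness $\sigma$, every learning algorithm has error at least $cw$ w.h.p. Also $-\ln P_\kappa(S)\ge cN$ w.h.p.*

*Proof.* Condition on all signs outside level $J$. For each $k$, let $U_k$ be the region between the two graphs corresponding to $\varepsilon_{Jk}=\pm1$. These $N$ regions are disjoint, and each has probability $\asymp w\rho^{d-1}\asymp1/m$. The label on $U_k$ is $-\varepsilon_{Jk}$, and labels elsewhere do not depend on this sign. By (T4), w.h.p. at least $cN$ regions are empty and at least $cN$ are occupied. Condition on such inputs.

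The signs of the empty regions are independent of the algorithm's output. Given that output, it errs on at least half of each empty region with probability at least $1/2$, independently across regions. Its error is therefore at least $cN/m$ w.h.p.

The vector of training labels is uniform on at least $2^{cN}$ possibilities. The values of $P_\kappa(S)$ sum to at most one over these possibilities. Its conditional expectation is thus at most $2^{-cN}$, and Markov's inequality applies. ∎

### A.8 Proof of Theorem 4.1

Fix $\eta\in(0,1/50)$ and put $v=(f_k-f_0)/(4F+1)$. Lemmas A.3 and A.4 give $\|v\|\le Bm^{o(1)}$.

If $y_iv(x_i)<1$, then $y_if_k(x_i)<5F+1$, so this example has loss at least $ce^{-5F}$. Since $\hat L(f_k)\le m^{-1/2}$, there are at most $m^{1/2+o(1)}$ such examples. This is less than $N/\Lambda^3$, because $N\ge cm^{4/7}$. Thus $v$ is w.h.p. a near-optimal fit with nonnegative coefficients.

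Since $|f_0|/(4F+1)<1/4$, we have
$$\mathcal D(yv<-1/4)\le\epsilon(f_k)\le\mathcal D(yv\le1/4).$$
Proposition A.5 gives the upper estimate. Proposition A.6 gives the lower estimate at saturation, and Lemma A.7 gives it for random boundaries below saturation. Since $\eta$ is arbitrary, the result follows for SGD.

The hard-margin classifier has margin one, nonnegative dual coefficients, and norm at most that of the function in Lemma A.3. The same propositions therefore apply to it. ∎

### A.9 Proof of Theorem 5.1

*Upper estimate.* By Lemma A.2 and (T1), the following hold w.h.p.: $\|\hat g\|\le wB\ln^2m$, every $|g(x_i)|$ is at least $m^{-2}$, and at most $CN$ inputs have $|g(x_i)|\le w$. Fix such a sample.

Put $A=C_1\sqrt{\ln m}\,\rho^{\xi/2}/w$ for a large constant $C_1$. Then $\|A\hat g\|^2\le CN\ln^5m$. Shifting by $A\hat g$ in (T6) gives
$$P_\kappa(S)\ge e^{-CN\ln^5m}\ \mathbf P\big[\,|f(x_i)|<A|g(x_i)|/2\text{ for all }i\,\big].\tag{3}$$

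Starting from $X$, subdivide a dyadic cube of side $\ell>\rho$ whenever it meets $\{|g|\le w(\ell/\rho)^{\xi/2}\}$. By (T1) and $w\le\rho$, the number subdivided at scale $\ell$ is at most
$$CN\big[(\rho/\ell)^{d-1}+(\rho/\ell)^{d-\xi/2}\big].$$
The final partition therefore has at most $CN$ cubes. If $|g(x)|>w$, the cube containing $x$ satisfies $\ell^{\xi/2}\le\rho^{\xi/2}|g(x)|/w$.

Let $\Pi f(x)$ be the multilinear interpolant of $f$ from the vertices of this cube. Its weights are nonnegative, and it reproduces affine functions. The RKHS embeds in $C^{0,1/2}$ if $\xi=1$ and in $C^{1,1/2}$ if $\xi=3$. The standard deviation of $f(x)-\Pi f(x)$ equals the norm of this functional on the RKHS, so it is at most $C\ell^{\xi/2}$.

The event in (3) holds if both of the following do:

- $|f|\le Am^{-2}/8$ at every vertex and at every input with $|g(x_i)|\le w$;
- $|f(x_i)-\Pi f(x_i)|\le A|g(x_i)|/4$ at every other input.

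There are at most $CN$ conditions of the first kind. Each has probability at least $m^{-3}$ for large $m$, since $A\ge\rho^{3/2}\ge cm^{-1/2}$. For large enough $C_1$, each condition of the second kind has probability at least $1-m^{-2}$. By Šidák's inequality, they all hold with probability at least $e^{-CN\ln m}$. Thus $-\ln P_\kappa(S)\le CN\ln^5m$, which proves the upper estimate.

*Lower estimate.* Lemma A.7 handles random boundaries below saturation. Suppose now that $\sigma=\sigma_\kappa$, so that $Nw^2=\rho^\xi$. Use the coordinates of Appendix A.6 with $h=\rho$ and $n\asymp N$. Let $z_j$ be the lower corner of $Z_j$, and let $c_0$ be a small constant.

Fix $\zeta\in[0,h)^{d-1}$ and $t\in(0,c_0w)$. For $f$ drawn from the prior, set
$$Y_j=f([z_j+\zeta,t]),\qquad\Delta_j=Y_j-f([z_j+\zeta,-t]).$$
The standard deviation of $\sum_jc_jY_j$ is the norm of the corresponding functional on the RKHS. Testing this functional on the bumps in (T2) gives $\operatorname{Cov}(Y)\succeq c\rho^\xi I$.

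By the same duality, Lemma A.1 gives $\operatorname{Cov}(\Delta)\preceq\vartheta^2\rho^\xi I$ for large $m$, where $\vartheta=Cc_0$. Here we have used $w^{\min\{\xi,2\}}=o(\rho^\xi)$.

A chi-squared tail bound shows that $|\Delta|^2\le9n\vartheta^2\rho^\xi$ except with probability $e^{-2n}$. In that case, at most $n/4$ indices have $|\Delta_j|>6\vartheta\rho^{\xi/2}$.

If both points $[z_j+\zeta,\pm t]$ are classified correctly, then $|Y_j|\le|\Delta_j|$. If this happens for at least $n/2$ indices, then at least $n/4$ indices have $|Y_j|\le6\vartheta\rho^{\xi/2}$. By the lower bound on $\operatorname{Cov}(Y)$, this has probability at most $2^n(C\vartheta)^{n/4}$. For small $c_0$, that is at most $e^{-2n}$.

Thus for each $(\zeta,t)$, at least $n/2$ of the $2n$ points are misclassified, except with probability $2e^{-2n}$. By Fubini's theorem and Markov's inequality, this holds for at least half of all $(\zeta,t)$, except with probability $4e^{-2n}$. Integrating over $(\zeta,t)$ then gives $\epsilon(f)\ge cw$. Consequently
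$$\mathbf E_SP_\kappa(S)=\mathbf E_f(1-\epsilon(f))^m\le4e^{-2n}+e^{-cmw}.$$
Markov's inequality gives $-\ln P_\kappa(S)\ge cN$ w.h.p. ∎

### A.10 Proof of Theorem 5.3

Put $\alpha=d/(3d-2)$ and $\tau=2\alpha+\eta<1$, where $\eta\in(0,1/50)$ is small. We work on $[-8,8]^d$, where Lemma 2.3 also holds, and define $F$ and $R$ on this cube.

Give a point the label $+1$ if $x_d>1/2$, and $-1$ otherwise. Let $x_\star=(4,\dots,4,1/2)$ and $p_j=x_\star+2^{-\tau j}e_d$. The input distribution is
$$\vartheta\,\mathrm{Unif}(X)+(1-2\vartheta)\,\delta_{x_\star}+\vartheta\sum_{j\ge1}2^{-j}\delta_{p_j},\qquad\vartheta=\frac{\Theta(x_\star,x_\star)}{24R^2}.$$
Let the learning rate be $\lambda\le R^{-2}$.

W.h.p., at most $3\vartheta m$ inputs differ from $x_\star$. Also w.h.p., the largest $j_+$ for which $p_{j_+}$ is sampled satisfies $m/\ln m\le2^{j_+}\le m\ln m$. The inputs in $X$ form a uniform sample of size $\asymp m$, to which the earlier results apply.

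*The bound.* Repeat the upper estimate in Appendix A.9 with $g=x_d-1/2$ and $\hat g=g-m^{-3}$. This affine function has bounded norm. W.h.p. it has margin at least $|g|/2$ at all inputs in $X$, and at least $m^{-3}$ at all sampled atoms. Add the condition $|f|\le Am^{-3}/2$ at each of the $O(\ln m)$ distinct sampled atoms. This adds $O(\ln^2m)$ to the estimate of $-\ln P_K(S)$, and proves the stated upper estimate.

*The norm of the iterates.* Extend the function $u$ of Lemma A.3 so that it vanishes at distance more than one from $X$. This multiplies its norm by at most a constant. Let $\chi$ be smooth, equal to one within distance one of $x_\star$, and zero beyond distance two. Define
$$u_j=u+\chi-2\phi\big(2^{\tau j}(\cdot-x_\star)\big),\qquad\text{so that}\quad\|u_j\|^2\le m^{2\alpha+o(1)}+C2^{\tau j}.$$
This function has margin at least one at all inputs, except possibly at the points $p_i$ with $i>j$, where its absolute value is at most one.

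Apply Appendix A.4 with $u_{j_+}$. W.h.p. we obtain $k_*\le m^3$, and $\|v_{k_*}\|\le m^{\alpha+\eta/2+o(1)}$.

*The value at $x_\star$.* Suppose $f_k(x_\star)\ge-1$. The copies of $x_\star$ then lower this value by at least $\lambda\Theta(x_\star,x_\star)/8$ in the next step. At any step, the other inputs raise it by at most
$$3\vartheta\lambda R^2=\lambda\Theta(x_\star,x_\star)/8\le1/8 .$$
By induction,
$$f_k(x_\star)\le\max\{f_0(x_\star),-1/2\}\quad\text{for all }k.\tag{4}$$

*The loss at $k_*$.* Choose $j_-$ with $2^{j_-}\asymp m^{2/3}$, and put $u'=(F+\ln m)u_{j_-}$. W.h.p. at most $Cm^{1/3}$ inputs equal some $p_i$ with $i>j_-$. Hence
$$\hat L(f_0+u')\le m^{-2/3+o(1)},\qquad\|u'\|^2\le m^{2\alpha+o(1)}.$$

Suppose $\hat L(f_{k_*})>m^{-1/2}$. The loss is convex and $R^2/4$-smooth on the RKHS, so it does not increase during training. Thus w.h.p. $\hat L(f_0+u')\le\hat L(f_k)/4$ for all $k\le k_*$.

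We have $G_k\le\min\{1,\hat L(f_k)\}$, so the squared norm of the gradient is at most $R^2\hat L(f_k)$. By convexity,
$$\|v_{k+1}-u'\|^2\le\|v_k-u'\|^2-\tfrac32\lambda\hat L(f_k)+\lambda\hat L(f_k).$$
Summing shows that the coefficients of $v_{k_*}$ satisfy
$$\sum_ia_i\le\lambda\sum_{k<k_*}\hat L(f_k)\le2\|u'\|^2 .$$
Since $\Theta$ is Lipschitz,
$$|v_{k_*}(p_{j_+})-v_{k_*}(x_\star)|\le m^{2\alpha-\tau+o(1)}\to0 .$$
By continuity, $f_0(p_{j_+})-f_0(x_\star)\to0$ in probability. But $f_{k_*}(p_{j_+})>0$, because the training error is zero. On the event $f_0(x_\star)<0$, this contradicts (4), except with probability $o(1)$.

Therefore $\hat L(f_{k_*})\le m^{-1/2}$ with probability at least $1/2-o(1)$. As in Appendix A.8, the restriction of $v_{k_*}/(4F+1)$ to $X$ is then w.h.p. a near-optimal fit. Proposition A.6 gives $\epsilon(f_{k_*})\ge cm^{-\alpha-5d\eta}$. Choosing $\eta<\eta'/(5d)$ completes the proof. ∎
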